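# Efficiency and the core of Weber location games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Weber location game is *efficient* if serving all its users from one facility is at least as cheap as dividing them into groups with separate facilities. Efficiency is necessary for a non-empty core, and on the line it is known to be sufficient. We determine when it is sufficient in $\mathbb R^m$, $m\ge2$, among all transportation costs $f(\|x-a\|)$, where the norm is arbitrary and $f$ is continuous, non-decreasing and unbounded, with $f(0)=0$. Every efficient game has a non-empty core if and only if the cost is the square of a Euclidean distance. In that case, equal division of the fixed cost gives a core allocation. For convex $f$, we also show that multiplying the fixed cost of an efficient game by $2m$ always produces a non-empty core, whatever the number of users. No factor smaller than $m$ does so for all convex costs.

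**Key words:** Cooperative Games, Core, Location, Weber Problem

## 1 Introduction

Users who consider building a common facility face two questions. The first belongs to location theory: is one facility the cheapest way of serving them? The second belongs to game theory: can its cost be divided so that no group prefers to leave and build its own? A positive answer to the second question implies a positive answer to the first. When the converse fails, the users may be unable to agree on a project which is optimal for them as a whole.

Cost allocation has been studied in many location models; see Tamir (1992), Goemans and Skutella (2004) and the survey by Fragnelli and Gagliardo (2013). Continuous single facility location games were introduced by Puerto, García-Jurado and Fernández (2001), and extended to regional fixed costs by Mallozzi (2011). Puerto et al. showed that the core is non-empty when the fixed cost exceeds certain bounds, which grow with the number of users. They also found subadditive games with an empty core when the transportation cost is a power $b>2$ of the Euclidean distance.

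The relation between the two questions is also central in the theory of jurisdiction formation. Haimanko, Le Breton and Weber (2004) proved that on the line, with single-peaked costs, every efficient partition of the users is supported by a stable allocation. Drèze, Le Breton, Savvateev and Weber (2008) showed that this fails for a uniform population on the whole plane, with Euclidean distance as the cost and infinitely many facilities. To our knowledge, it has not been determined for which costs efficiency implies stability in dimension two or more.

In this paper we solve that problem for total transportation costs of the form $\sum_i f(\|x-a_i\|)$, with any norm and any continuous, non-decreasing, unbounded $f$ vanishing at zero. For $m\ge2$, efficiency of a single facility always implies a non-empty core exactly when the cost is a squared Euclidean distance (section 3). The positive half is a short argument, which turns a criterion of Puerto et al. for one allocation rule into a criterion for the core itself. The main work is to exclude every other cost, without assuming that $f$ is convex or that $f$ or the norm is smooth. For convex $f$ we then show that the fixed costs needed for efficiency and for stability differ by a factor of at most $2m$, and that this order is optimal (section 4). Section 2 contains the model.

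## 2 Weber location games

Fix a norm $\|\cdot\|$ on $\mathbb R^m$ and a continuous, non-decreasing and unbounded function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. We call
$$\varphi(x)=f(\|x\|)$$
a *transportation cost*. These assumptions hold throughout. We say that $\varphi$ is *quadratic* if it is a positive definite quadratic form, that is, the square of the norm of some inner product.

Let $N=\{a_1,\dots,a_n\}$ be a set of $n\ge2$ distinct points, the users, and let $K\ge0$ be the fixed cost of a facility. For non-empty $S\subset N$ put
$$L(S)=\min_{x\in\mathbb R^m}\sum_{a_i\in S}\varphi(x-a_i),\qquad c(S)=K+L(S),$$
and let $x^*(S)$ be a minimizer. With $c(\varnothing)=0$, this defines the *Weber location game* $(N,c)$. Puerto et al. (2001) reserve this name for the quadratic case; we use it whenever the individual costs are added.

The *core* consists of the vectors $\pi\in\mathbb R^n$ with $\sum_i\pi_i=c(N)$ and $\sum_{a_i\in S}\pi_i\le c(S)$ for all $S$. The game is *efficient* if
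$$c(N)\le c(S_1)+\dots+c(S_j)$$
for every partition $S_1,\dots,S_j$ of $N$. Subadditive games are efficient, and so are games with a non-empty core.

**Example 2.1.** Several towns plan a common warehouse. If deliveries are paid by the kilometre, then $f(t)=t$, and the Euclidean and rectilinear norms give the two classical Weber problems. Economies of distance can be described by $f(t)=t^b$ with $0<b<1$. A delivery which is free within a radius $t_0$ gives $f(t)=\max\{t-t_0,0\}$. All these costs satisfy our assumptions, and none is quadratic.

We shall use two further quantities:
$$G(S)=\sum_{a_i\in S}\varphi(x^*(N)-a_i)-L(S),\qquad 
\Delta=\max_{\varnothing\ne S\ne N}\{L(N)-L(S)-L(N\setminus S)\},$$
with $G(\varnothing)=0$. Thus $G(S)$ is the transportation cost that $S$ saves by relocating, and $\Delta$ is the largest saving from a split into two groups. Efficiency implies $K\ge\Delta$.

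**Proposition 2.1.** *a) For $\varnothing\ne S\ne N$ we have $G(S)+G(N\setminus S)=L(N)-L(S)-L(N\setminus S)$. In particular, $0\le G(S)\le\Delta$ for every $S\subset N$.*

*b) Let $K_1,\dots,K_n\ge0$ have sum $K$. The allocation $\pi_i=K_i+\varphi(x^*(N)-a_i)$ is in the core if and only if $G(S)\le\sum_{a_i\notin S}K_i$ for every $S$.*

*Proof.* Part a) follows by adding the definitions, since $G\ge0$ and $G(N)=0$. For b), observe that $c(S)-\sum_{a_i\in S}\pi_i=\sum_{a_i\notin S}K_i-G(S)$ for non-empty $S$. □

The allocation with $K_i=K/n$ is called *egalitarian*.

## 3 The core of an efficient game

We begin with quadratic costs. The formula for $G(S)$ in the next proof is the one behind Theorem 4.1 of Puerto et al. (2001).

**Theorem 3.1.** *If $\varphi$ is quadratic, the following are equivalent:*

*a) the core is non-empty;*

*b) the game is efficient;*

*c) $K\ge\Delta$;*

*d) the egalitarian allocation is in the core.*

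*Proof.* Only c) ⇒ d) needs proof. Take $\varnothing\neq S\ne N$. The point $x^*(S)$ is the centroid of $S$, and expanding the squares gives $G(S)=|S|\,\varphi(x^*(S)-x^*(N))$. Since
$$|S|\,(x^*(S)-x^*(N))=-(n-|S|)\,(x^*(N\setminus S)-x^*(N)),$$
we have $|S|\,G(S)=(n-|S|)\,G(N\setminus S)$. Hence
$$G(S)=\frac{n-|S|}{n}\,\bigl(G(S)+G(N\setminus S)\bigr)\le(n-|S|)\frac Kn,$$
and Proposition 2.1 applies. □

In particular, every subadditive game with quadratic costs has a non-empty core.

We now prepare the converse. Its examples have two large towns and two special users. The first user can be served by the facility of either town, and attracts the facility which serves him. We adjust the sizes of the towns so that both possibilities are optimal. When $\varphi$ is not quadratic, the second user can be placed so that he prefers both facilities of one optimal solution to both facilities of the other. The two users are then complements for one town and substitutes for the other. Complementarity is a familiar obstacle to stability in markets with indivisible goods (Kelso and Crawford (1982)); the task here is to produce it from an arbitrary non-quadratic cost.

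A *population* is a non-zero finite Borel measure $\mu$ with compact support. Put
$$L_1(\mu)=\min_y\int\varphi(y-u)\,d\mu(u),\qquad
L_2(\mu)=\min_{y,y'}\int\min\{\varphi(y-u),\varphi(y'-u)\}\,d\mu(u).$$
A minimizer in the second problem is an *optimal pair*.

**Lemma 3.1.** *Suppose that a population $\mu$ satisfies $2L_2(\mu)<L_1(\mu)$. Suppose also that it has an atom $b$ and two optimal pairs $(y_1,y_2)$ and $(y_3,y_4)$ with*
$$\max\{\varphi(y_1-b),\varphi(y_2-b)\}<\min\{\varphi(y_3-b),\varphi(y_4-b)\}.$$
*Then some efficient Weber location game with cost $\varphi$ has an empty core.*

*Proof.* Let $h(u)$ be the mean of the two smallest among the four numbers $\varphi(y_k-u)$. Then
$$2h(u)\le\min_{k=1,2}\varphi(y_k-u)+\min_{k=3,4}\varphi(y_k-u),$$
with strict inequality at $b$. Therefore
$$\int h\,d\mu<L_2(\mu)<\tfrac12L_1(\mu).\tag{1}$$

After normalization, $\mu$ is a weak limit of uniform distributions on finite sets of distinct points, all lying in a fixed ball about the origin. A facility outside the concentric ball of twice the radius can be moved to the origin without increasing any cost. So the facilities may be restricted to a compact set, and the integrands defining $L_1$ and $L_2$ form a bounded equicontinuous family. All three quantities in (1) therefore converge. Hence (1) holds for the counting measure of some finite set $N$. Write $L_1,L_2$ for its values and put $K=L_1-L_2$.

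A partition into two groups costs at least $2K+L_2=c(N)$. A partition into three or more groups costs at least $3K>K+L_1=c(N)$. Thus the game is efficient.

Assign each user to two cheapest points among $y_1,\dots,y_4$, and let $S_k$ be the set of users assigned to $y_k$. Every user lies in exactly two of these sets. A core allocation $\pi$ would satisfy
$$2c(N)=\sum_{k=1}^4\sum_{a_i\in S_k}\pi_i\le\sum_{k=1}^4c(S_k)\le4K+2\sum_{a\in N}h(a)<4K+2L_2=2c(N),$$
which is impossible. □

We need some standard facts on norms (Rockafellar (1970), sections 23–25). Call $x\neq0$ *regular* if the norm is differentiable at $x$. Let $g(x)$ be the gradient there, and let $\Gamma$ be the set of all such gradients. Regular points are dense, so
$$\|y\|=\sup_{g\in\Gamma}\langle g,y\rangle.\tag{2}$$
In particular, the symmetric set $\Gamma$ spans $\mathbb R^m$. Subgradients at points tending to a regular point $x$ tend to $g(x)$. Every subgradient at a unit vector $z$ is a convex combination of limits of gradients at regular unit vectors tending to $z$. Finally, the one-sided directional derivative $D(x;y)$ of the norm is upper semicontinuous in $(x,y)$ and continuous in $y$, and
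$$\|x+y\|=\|x\|+D(x;y)+o(\|y\|)\qquad(y\to0).\tag{3}$$

A *town* is an even, non-negative $C^2$ function $\rho$ with compact support such that
$$P(y)=(\varphi*\rho)(y)=\int\varphi(y-u)\rho(u)\,du$$
has the origin as its only minimizer and has a positive definite Hessian $H$ there. We call $H$ the Hessian of the town. Note that $P$ is $C^2$ and tends to infinity with $\|y\|$.

**Lemma 3.2.** *Let $m\ge2$ and suppose that $\varphi$ is not quadratic. Then there are two towns, with Hessians $H_1$ and $H_2$, and a vector $g\in\Gamma$, such that $H_1^{-1}g$ and $H_2^{-1}g$ are linearly independent.*

*Proof.* We first construct one town. Choose $t_0$ with $f(t_0)>0$ and let
$$\rho_0(u)=\max\{1-\langle u,u\rangle/s^2,\,0\}^3,$$
where $s$ is so large that $\nabla^2\rho_0$ is negative definite on the ball $\|u\|\le t_0$. Write
$$\varphi=f(t_0)+\varphi_+-\varphi_-,\qquad \varphi_\pm=\max\{\pm(\varphi-f(t_0)),0\}.$$

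We use the following theorem of Anderson (1955). If $\rho$ is an even density with convex upper level sets and $B$ is a convex set symmetric about the origin, then $\int_B\rho(u+\tau y)\,du$ is non-increasing in $\tau\ge0$. The lower level sets of $\varphi$ and $\varphi_+$ are balls. Integrating over the levels, we see that $P_0=\varphi*\rho_0$ and $\varphi_+*\rho_0$ are non-decreasing along every ray from the origin. Consequently, in
$$H_0=\nabla^2P_0(0)=\nabla^2(\varphi_+*\rho_0)(0)-\int\varphi_-(u)\,\nabla^2\rho_0(u)\,du,$$
the first term is positive semidefinite. The function $\varphi_-$ vanishes outside $\|u\|\le t_0$ and is positive near the origin, so $H_0$ is positive definite. The origin is thus a strict local minimizer of $P_0$. By monotonicity along rays it is the only global one, and $\rho_0$ is a town.

Next let $\omega$ be any smooth, even probability density with compact support, and put $\psi=\varphi*\omega$. For each $y$ and all small $\varepsilon>0$, the function
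$$\rho_0+\varepsilon\,\omega(\cdot-y)+\varepsilon\,\omega(\cdot+y)$$
is a town with Hessian $H_0+2\varepsilon\nabla^2\psi(y)$. Indeed, its cost function is even, and strictly convex on a fixed small ball about the origin. Outside that ball it exceeds $P_0(0)$ by at least a fixed positive amount, while at the origin it equals $P_0(0)+O(\varepsilon)$.

Suppose that the conclusion of the lemma fails. The statement is invariant under linear changes of coordinates, so we may assume $H_0=I$. Then every $g\in\Gamma$ is an eigenvector of every matrix $\nabla^2\psi(y)$, for all $\omega$ and $y$.

We claim that all these matrices are scalar. Otherwise one of them has a proper eigenspace $E$, and $\Gamma\subset E\cup E^\perp$. By (2),
$$\|u+u'\|=\max\{\|u\|,\|u'\|\}\qquad(u\in E,\ u'\in E^\perp).$$
Moreover, $\Gamma\cap E$ spans $E$, so $E$ is invariant under all the matrices $\nabla^2\psi(y)$. The mixed second derivatives between $E$ and $E^\perp$ therefore vanish, which gives
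$$\psi(u+u')+\psi(0)=\psi(u)+\psi(u').$$
Shrinking the support of $\omega$ to the origin yields $\varphi(u+u')=\varphi(u)+\varphi(u')$. For $\|u\|=\|u'\|=t_0$ this reads $f(t_0)=2f(t_0)$, a contradiction.

Thus $\nabla^2\psi(y)=\kappa(y)I$. Since the mixed derivatives vanish, $\partial_j^2\psi$ depends only on $y_j$. As $m\ge2$, the function $\kappa$ is constant. Since $\psi$ is even, $\psi(y)=\psi(0)+\frac\kappa2\langle y,y\rangle$. Shrinking $\omega$ again shows that $\varphi$ is a multiple of $\langle y,y\rangle$, necessarily a positive one. This contradicts the hypothesis. □

The next lemma replaces any smoothness assumption on $f$.

**Lemma 3.3.** *There are arbitrarily large numbers $R$ with the following properties.*

*a) For some $\kappa>0$ and all small $h>0$, $f(R)-f(R-h)\ge\kappa h$.*

*b) There are numbers $r>R$, arbitrarily close to $R$, such that $f(r')>f(r)$ for all $r'>r$.*

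*Proof.* Given $A>0$, choose $B>A$ and $\kappa>0$ so that $F(t)=f(t)-\kappa t$ satisfies $F(B)>F(A)$. For each value in $(F(A),F(B))$, the first point $R\in[A,B]$ at which $F$ takes that value satisfies a).

There are uncountably many such points, and only countably many are left endpoints of maximal non-degenerate intervals on which $f$ is constant. Take any other one. Then $f(r')>f(R)$ for all $r'>R$. The largest solution $r$ of $f(r)=f(R)+\varepsilon$ decreases to $R$ as $\varepsilon\downarrow0$, which proves b). □

We now find the positions of the towns and of the two special users. They lie close to the vertices of a rhombus.

**Lemma 3.4.** *Let $H_1,H_2$ be as in Lemma 3.2. After interchanging them if necessary, the following holds for every $t>1$ close enough to $1$. There are regular unit vectors $v,x$ and a point $b_0$ such that, with*
$$q=v+x,\qquad e_1=H_1^{-1}g(v),\qquad e_2=H_2^{-1}g(x),$$

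*a) $\|q\|\ge\frac12$ and $\|b_0\|=\|q-b_0\|=t$;*

*b) $D(b_0;-e_1)<0<D(q-b_0;-e_2)$;*

*c) there are points $b$ arbitrarily close to $b_0$ with $\|b\|>t=\|q-b\|$.*

*Proof.* Write the vector of Lemma 3.2 as $g=g(x)$, with $\|x\|=1$. By linear independence there is a vector $\nu$ of dual norm one such that
$$\langle\nu,H_1^{-1}g\rangle>0>\langle\nu,H_2^{-1}g\rangle.$$
It is a subgradient of the norm at some unit vector $z$. Replacing $(\nu,z)$ by $(-\nu,-z)$ interchanges the roles of $H_1$ and $H_2$, so we may assume $\langle g,z\rangle\ge0$.

Since $\nu$ is a convex combination of limits of gradients, there are regular unit vectors $v_k\to z$ with $g(v_k)\to\alpha$ and $\langle\alpha,H_1^{-1}g\rangle>0$. Then $D(x;-H_1^{-1}\alpha)<0$. By upper semicontinuity, $x$ has an open neighbourhood $X$ such that
$$D(y;-H_1^{-1}g(v_k))<0\quad\text{for all }y\in X\text{ and all large }k.\tag{4}$$

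Put $\gamma=D(z;-e_2)$, so that $\gamma\ge-\langle\nu,e_2\rangle>0$. For small $s\geq0$ define
$$z_s=\frac{z-se_2}{\|z-se_2\|}=z-s(e_2+\gamma z)+o(s).$$
The function $s\mapsto\|z-se_2\|$ is convex, so its right derivative remains at least $\gamma$. Hence
$$D(z_s;-e_2)>0.\tag{5}$$
Also,
$$\|x+z-z_s\|=1+s\langle g,e_2+\gamma z\rangle+o(s).$$
The coefficient of $s$ is positive, because $\langle g,e_2\rangle=\langle g,H_2^{-1}g\rangle>0$ and $\langle g,z\rangle\ge0$. Fix $s_0>0$ so small that $\|x+z-z_{s_0}\|>1$ and $x+z-z_s\in X$ for $0\le s\le s_0$.

On the other hand,
$$\|x+z-tz\|=1-(t-1)\langle g,z\rangle+o(t-1)<t$$
for $t>1$ close to $1$. Thus, for every $t>1$ close enough to $1$, the path $s\mapsto x+z-tz_s$, $0\le s\le s_0$, lies in $X$, starts with norm less than $t$, and ends with norm greater than $t$.

Fix such a $t$. For $v=v_k$ with $k$ large, the path $b(s)=x+v-tz_s$ has the same three properties. Moreover, (4) holds and $\|x+v\|\ge\langle g,x+v\rangle\ge\frac12$. Along this path $q-b(s)=tz_s$ has norm $t$. Let $b_0=b(s)$ for the largest $s$ with $\|b(s)\|=t$. Then a) holds, b) follows from (4) and (5), and slightly larger values of $s$ give c). □

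We can now prove the main result.

**Theorem 3.2.** *Let $m\ge2$ and $\varphi=f(\|\cdot\|)$, where $\|\cdot\|$ is any norm on $\mathbb R^m$ and $f$ is continuous, non-decreasing and unbounded, with $f(0)=0$. Every efficient Weber location game with transportation cost $\varphi$ has a non-empty core if and only if $\varphi$ is quadratic.*

*Proof.* Sufficiency is Theorem 3.1. Suppose that $\varphi$ is not quadratic. We construct a population to which Lemma 3.1 applies.

*Step 1: the towns.* Take towns $\rho_1,\rho_2$ from Lemma 3.2, normalized to have mass one and ordered as in Lemma 3.4. Let their supports lie in the ball of radius $\sigma_0$ about the origin. Put $P_j=\varphi*\rho_j$ and $\bar P_j=P_j-P_j(0)$. There are constants $0<k_1<k_2$ such that, near the origin,
$$k_1\|y\|^2\le\bar P_j(y)\le k_2\|y\|^2\qquad(j=1,2).\tag{6}$$
Set
$$C=2k_2/k_1,\qquad M=P_1(0)+CP_2(0)+1,$$
and choose $\sigma>\sigma_0$ with $f(\sigma-\sigma_0)>2CM$.

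Choose $R>8\sigma$ as in Lemma 3.3. Then choose $r$ as in part b) of that lemma, so close to $R$ that Lemma 3.4 applies with $t=r/R$. Multiply the points $q$ and $b_0$ of Lemma 3.4 by $R$, keeping their names. Thus
$$q=R(v+x),\qquad\|q\|>4\sigma,\qquad\|b_0\|=\|q-b_0\|=r.$$
The towns will be centred at $0$ and $q$. The first special user is placed at $a=Rv$, so that $q-a=Rx$.

*Step 2: the effect of the user $a$.* For $\theta>0$ and $\lambda\in[1/C,C]$ let
$$V_1=\min_y\{\theta\bar P_1(y)+\varphi(Rv-y)\},\qquad
V_2(\lambda)=\min_y\{\theta\lambda\bar P_2(y)+\varphi(Rx+y)\}.$$
Let $Y_1$ and $Y_2(\lambda)$ be the sets of minimizers, and put $Y_2=\bigcup_\lambda Y_2(\lambda)$. Both $Y_1$ and $Y_2$ are compact.

Neither set contains the origin. Indeed, by (6) and Lemma 3.3 a), the points $hv$ and $-hx$, respectively, give a value below $f(R)$ for small $h>0$. On the other hand, every $y\in Y_j$ satisfies $\bar P_j(y)\le Cf(R)/\theta$. Hence both sets shrink to the origin as $\theta\to\infty$.

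Since $f$ is non-decreasing, a point $y\in Y_1$ minimizes $P_1$ on the ball with centre $Rv$ and radius $\|Rv-y\|$. So, for large $\theta$, the gradient $\nabla P_1(y)$ is a non-negative multiple of a subgradient of the norm at $Rv-y$. These subgradients tend to $g(v)$, whereas $\nabla P_1(y)=H_1y+o(\|y\|)$. The same reasoning applies to $Y_2$, with $-g(x)$ in place of $g(v)$. Therefore, as $\theta\to\infty$,
$$\frac y{\|y\|}\to\frac{e_1}{\|e_1\|}\ \text{ uniformly on }Y_1,\qquad
\frac y{\|y\|}\to-\frac{e_2}{\|e_2\|}\ \text{ uniformly on }Y_2.$$
By (3) and Lemma 3.4 b), for all large $\theta$,
$$\|b_0-y\|<r\quad(y\in Y_1),\qquad\|q+y-b_0\|>r\quad(y\in Y_2).\tag{7}$$

For all large $\theta$ we also have
$$V_2(1/C)<V_1<V_2(C).\tag{8}$$
To see the first inequality, take $y\in Y_1$ and $h=\|y\|>0$. Using (6) and the trial point $-hx$,
$$V_2(1/C)\le\theta\frac{k_2}{C}h^2+f(R-h)<\theta k_1h^2+f(R-h)\le V_1.$$
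For the second, take $y\in Y_2(C)$ and $h=\|y\|>0$. Using the trial point $hv$,
$$V_1\le\theta k_2h^2+f(R-h)<\theta Ck_1h^2+f(R-h)\le V_2(C).$$
Fix $\theta\ge2f(r)$ for which (7) and (8) hold.

*Step 3: the user $b$.* By Lemma 3.4 c) and compactness, there is a point $b$ with $\|b\|>r=\|q-b\|$ such that (7) holds with $b$ in place of $b_0$. Consider the compact sets of pairs
$$\mathcal A_1=\{(y,q):y\in Y_1\},\qquad\mathcal A_2=\{(0,q+y):y\in Y_2\}.$$
Both points of a pair in $\mathcal A_1$ are at distance at most $r$ from $b$. Both points of a pair in $\mathcal A_2$ are at distance more than $r$ from $b$. By the choice of $r$, there is a level $\ell>f(r)$ such that $\mathcal A_j\subset\mathcal U_j$ for $j=1,2$, where
$$\mathcal U_1=\{(y,y'):\varphi(y-b)<\ell,\ \varphi(y'-b)<\ell\},$$
$$\mathcal U_2=\{(y,y'):\varphi(y-b)>\ell,\ \varphi(y'-b)>\ell\}.$$
These two sets are open and disjoint.

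*Step 4: the optimal pairs.* For $\lambda\in[1/C,C]$ and $\eta\in[0,1]$ define the population
$$\mu_{\lambda,\eta}=\theta\rho_1(u)\,du+\theta\lambda\rho_2(u-q)\,du+\delta_a+\eta\,\delta_b,$$
where $\delta_a,\delta_b$ are unit point masses. The pair $(0,q)$ costs at most $\theta M$. If no facility is within distance $\sigma$ of the centre of a town, that town alone costs at least $\theta f(\sigma-\sigma_0)/C>2\theta M$. Since $\|q\|>4\sigma$, this gives
$$2L_2(\mu_{\lambda,\eta})<L_1(\mu_{\lambda,\eta}).\tag{9}$$
It also shows that every optimal pair can be ordered as $(y,q+y')$ with $\|y\|,\|y'\|\le\sigma$. We always use this order.

In such a pair, every inhabitant of a town is closer to the facility near the centre of that town than to the other one. For $\eta=0$ the cost of the pair is therefore
$$\theta P_1(y)+\theta\lambda P_2(y')+\min\{\varphi(Rv-y),\varphi(Rx+y')\}.$$
For arbitrary $y,y'$ this expression is an upper bound on the cost, so every optimal pair minimizes it. It follows that all optimal pairs of $\mu_{\lambda,0}$ lie in $\mathcal A_1\cup\mathcal A_2$. By (8), they lie in $\mathcal A_1$ when $\lambda=C$ and in $\mathcal A_2$ when $\lambda=1/C$.

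*Step 5: a tie.* The cost is jointly continuous in $(\lambda,\eta)$ and the pair, and the optimal pairs stay in a compact set. Hence the correspondence of optimal pairs has a compact graph. We can therefore fix $\eta>0$ so small that all optimal pairs lie in $\mathcal U_1\cup\mathcal U_2$ for every $\lambda$, in $\mathcal U_1$ for $\lambda=C$, and in $\mathcal U_2$ for $\lambda=1/C$.

Let $\Lambda_j$ be the set of those $\lambda$ for which some optimal pair lies in $\mathcal U_j$. A limit of optimal pairs from one of the sets $\mathcal U_j$ is optimal and cannot lie in the other, so $\Lambda_1$ and $\Lambda_2$ are closed. They are non-empty and cover $[1/C,C]$. Hence they have a common point $\lambda$.

The population $\mu_{\lambda,\eta}$ has an atom at $b$, an optimal pair in $\mathcal U_1$ and an optimal pair in $\mathcal U_2$, and it satisfies (9). Lemma 3.1 completes the proof. □

Thus every cost in Example 2.1 admits an efficient game with an empty core, already in the plane. The same is true of every power $b>0$ of the Euclidean distance except $b=2$.

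The theorem of Haimanko et al. (2004) on the line allows any number of facilities. The next example shows that, for $m\ge2$, even the quadratic case does not extend to two facilities.

**Example 3.1.** Let $N$ be the vertex set of a regular pentagon with circumradius one, let $\varphi$ be the squared Euclidean norm, and let $K=3/2$. The least transportation costs with one, two and three facilities are $5$, $2.818\ldots$ and $1.381\ldots$, and four facilities already cost $6$. So two facilities are optimal, at a total cost above $5.8$.

Each pair of adjacent vertices has cost $c(S)<2.2$, and each user lies in two of these five pairs. An allocation that no coalition can improve upon therefore collects less than $5.5$, and cannot finance the optimal solution.

Together with Theorem 3.2, this shows that when $m\ge2$ no transportation cost in our class makes all efficient partitions stable.

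Two limits of Theorem 3.2 should be noted. First, some restriction on $f$ is needed. For the bounded and discontinuous function with $f(t)=1$ for $t>0$, we have $c(S)=K-1+|S|$, and every efficient game has a non-empty core. We do not classify bounded or discontinuous costs. Second, the games we construct need not be subadditive. The theorem does not decide for which costs this stronger property implies a non-empty core.

## 4 Convex transportation costs

Since efficiency is rarely sufficient, we ask how much larger the fixed cost must be to guarantee a core allocation. In this section $f$ is convex and $m\ge1$. We use a proportionally egalitarian rule, as in Puerto et al. (2001), with non-negative coefficients determined by the optimality conditions of the location problem.

Write $z=x^*(N)$. Since $\varphi$ is convex, there are subgradients $u_i\in\partial\varphi(z-a_i)$ with $\sum_iu_i=0$. Put
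$$W=\{(\langle u_1,y\rangle,\dots,\langle u_n,y\rangle):y\in\mathbb R^m\},\qquad
\alpha_i=\max\{|w_i|:w\in W,\ \|w\|_1\le1\}.$$
Each $\alpha_i$ is the value of a linear program. In the sampling literature such numbers are called sensitivities (Langberg and Schulman (2010)). Part a) below is the known estimate by an Auerbach basis; see Dasgupta et al. (2009).

**Lemma 4.1.** *a) $\sum_i\alpha_i\le m$.*

*b) $G(S)\le2\Delta\sum_{a_i\notin S}\alpha_i$ for every $S\subset N$.*

*Proof.* a) Let $p=\dim W\le m$; the case $p=0$ is trivial. Choose a basis $w^1,\dots,w^p$ of $W$ with $\|w^k\|_1=1$ whose determinant has maximal absolute value. By Cramer's rule, every $w\in W$ with $\|w\|_1\le1$ has coordinates in $[-1,1]$ in this basis. Hence $\alpha_i\le\sum_k|w_i^k|$. Summing over $i$ gives $\sum_i\alpha_i\le p$.

b) Let $S\ne\varnothing$ and $y=x^*(S)-z$. Put
$$s_i=\varphi(z-a_i)-\varphi(z+y-a_i),\qquad w_i=-\langle u_i,y\rangle.$$
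Then $s_i\le w_i$, $\sum_iw_i=0$ and $G(S)=\sum_{a_i\in S}s_i$. Write $w_i^-=\max\{-w_i,0\}$ and $T=\sum_iw_i^-=\frac12\|w\|_1$. By definition, $w_i^-\le2T\alpha_i$.

If $T\le\Delta$, then
$$G(S)\le\sum_{a_i\in S}w_i=-\sum_{a_i\notin S}w_i\le\sum_{a_i\notin S}w_i^-\le2\Delta\sum_{a_i\notin S}\alpha_i.$$

If $T>\Delta$, let $S^+=\{a_i\in S:w_i\ge0\}$. By Proposition 2.1, $\sum_{a_i\in S^+}s_i\le G(S^+)\le\Delta$. Therefore
$$G(S)\le\Delta-\sum_{a_i\in S}w_i^-\le\Delta-\frac\Delta T\sum_{a_i\in S}w_i^-=\frac\Delta T\sum_{a_i\notin S}w_i^-\le2\Delta\sum_{a_i\notin S}\alpha_i.\qquad\square$$

**Theorem 4.1.** *Let $f$ be convex and $K\ge2m\Delta$. Charge each user his own transportation cost, and divide $K$ in proportion to $\alpha_1,\dots,\alpha_n$ (equally if they all vanish). This allocation is in the core. In particular, if the game with fixed cost $K_0$ is efficient, then the game with fixed cost $2mK_0$ has a non-empty core.*

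*Proof.* By Lemma 4.1 a), the share of user $i$ satisfies $K_i\ge2\Delta\alpha_i$. Now apply Lemma 4.1 b) and Proposition 2.1 b). The last assertion holds because efficiency implies $K_0\ge\Delta$. □

Our last example, which is Example 2.3 of Puerto et al. (2001) in arbitrary dimension, shows that the factor must grow linearly with $m$.

**Example 4.1.** Let $N$ be the vertex set of a regular simplex of circumradius one in Euclidean $\mathbb R^m$, and let $f(t)=t^b$ with $b\ge1$. By symmetry and convexity,
$$L(N)=m+1,\qquad L(N\setminus\{a_i\})=m(1-m^{-2})^{b/2}.$$
The game with fixed cost $K_0=m+1$ is efficient, because two facilities already cost $2K_0=c(N)$.

Suppose that the core is non-empty at fixed cost $K$. Adding the constraints of the $m+1$ coalitions $N\setminus\{a_i\}$ gives $m\,c(N)\le\sum_ic(N\setminus\{a_i\})$, that is,
$$K\ge mK_0\bigl(1-(1-m^{-2})^{b/2}\bigr).$$
The right hand side tends to $mK_0$ as $b\to\infty$.

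Hence the least factor which turns efficiency into stability for all convex costs on $\mathbb R^m$ lies between $m$ and $2m$. We have not determined its exact value for $m\ge2$.

## References

Anderson TW (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the American Mathematical Society 6:170–176

Dasgupta A, Drineas P, Harb B, Kumar R, Mahoney MW (2009) Sampling algorithms and coresets for $\ell_p$ regression. SIAM Journal on Computing 38:2060–2078

Drèze J, Le Breton M, Savvateev A, Weber S (2008) "Almost" subsidy-free spatial pricing in a multi-dimensional setting. Journal of Economic Theory 143:275–291

Fragnelli V, Gagliardo S (2013) Open problems in cooperative location games. International Game Theory Review 15(3):1340015

Goemans MX, Skutella M (2004) Cooperative facility location games. Journal of Algorithms 50:194–214

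Haimanko O, Le Breton M, Weber S (2004) Voluntary formation of communities for the provision of public projects. Journal of Economic Theory 115:1–34

Kelso AS, Crawford VP (1982) Job matching, coalition formation, and gross substitutes. Econometrica 50:1483–1504

Langberg M, Schulman LJ (2010) Universal $\varepsilon$-approximators for integrals. In: Proceedings of the 21st ACM-SIAM Symposium on Discrete Algorithms, pp 598–607

Mallozzi L (2011) Cooperative games in facility location situations with regional fixed costs. Optimization Letters 5:173–181

Puerto J, García-Jurado I, Fernández FR (2001) On the core of a class of location games. Mathematical Methods of Operations Research 54:373–385

Rockafellar RT (1970) Convex analysis. Princeton University Press

Tamir A (1992) On the core of cost allocation games defined on location problems. Transportation Science 27:81–86
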